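\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\cd}{\partial^{\circ}}

\title{Implicit Bias of Mirror Flow by Averaging:\\ A Short Proof of the Max-Margin Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the max-margin theorem of Jacobs and Mont\'ufar. It states that once mirror flow on a homogeneous network has separated the data, every limit direction of the parameters is that of a KKT point of the margin problem defined by the horizon function. The proof has two steps: (1) late in training, the direction barely moves while the parameters grow by a fixed factor; and (2) integrating the flow over such an interval gives the KKT equation. Approximate KKT points and constraint qualifications are not needed. The argument covers every homogeneity degree $\alpha>1$, whereas the original requires $\alpha\ge2$. As a supplement, we show that for ReLU networks the direction has a single limit under both families of potentials considered by Jacobs and Mont\'ufar.
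\end{abstract}

\section{Introduction}

A large network can fit its training data in many ways, and the optimizer decides which of them is found. For homogeneous classifiers trained by gradient flow, this choice is governed by the $L_2$-margin: the parameters diverge, and each limit direction is that of a Karush--Kuhn--Tucker (KKT) point of the max-margin problem \cite{LL}.

Jacobs and Mont\'ufar \cite{JM} proved the corresponding theorem for mirror flow, where the gradient drives $\nabla R(\theta)$ for a convex potential $R$. The role of the $L_2$-norm passes to a \emph{horizon function} $\phi$, which describes $R$ at large scales. Their proof, like that of \cite{LL}, examines the flow at single instants. It constructs approximate multipliers, bounds two KKT residuals, and selects times at which the velocity is almost radial. It then controls the normalized dual iterates, transfers their limit to the primal iterates, and concludes by a constraint qualification. Along the way, $\nabla\phi^2$ must be approximated by an expression in $\nabla^2R$, and the homogeneity degree $\alpha$ of $R$ must be at least two.

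We work with intervals of time. Suppose that the parameters travel from about $s\bar\theta$ to about $es\bar\theta$, with $s$ large, and that their direction stays close to that of $\bar\theta$. The increment of $\nabla R$ can be computed in two ways. From the endpoints, it is nearly a positive multiple of $\nabla\phi(\bar\theta)$. From the flow, it is nearly a nonnegative combination of the gradients of the active constraints. Equating the two gives the KKT condition. The required intervals come from an inequality that bounds the motion of the direction by the growth of the margin.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Balance inequality.} Each coordinate holds a share of the dual potential. These shares can change only when the soft margin grows (Lemma~\ref{lem:balance}).
\item \textbf{Max-margin.} We deduce the main theorem of \cite{JM} in Theorem~\ref{thm:main}. The proof dispenses with their approximation hypothesis and includes the range $1<\alpha<2$, which they left open. It occupies Appendices~\ref{app:balance}--\ref{app:main} and uses only calculus and basic properties of Clarke subgradients.
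\item \textbf{A single limit direction.} For definable networks, we pass from limit points to convergence (Theorem~\ref{thm:single}) and treat the hyperbolic entropy (Corollary~\ref{cor:hyp}). Theorem~\ref{thm:main} does not depend on this supplement.
\end{itemize}

\paragraph{Related work.}
\begin{itemize}[leftmargin=*]
\item \textbf{Max-margin results.} The monotone soft margin is due to Lyu and Li \cite{LL}, whose method was carried over to steepest descent in \cite{TGKV}. Its mirror version and the hypothesis that makes it monotone are from \cite{JM}. The first half of Lemma~\ref{lem:balance} is a rearrangement of their computation. For Euclidean subgradient descent, \cite{SS} gives a different route through stochastic approximation.
\item \textbf{Averaging.} Multipliers are obtained by summing the updates in \cite{GLSS,Nacson}, where convergence in direction is assumed, and in \cite{PDF} for mirror flow on linear models. Closest to our Lemma~\ref{lem:average} is the analysis of Adam by Gronich and Vardi \cite[Appendix~D]{GV}. They integrate over intervals of nearly constant direction to reach a weighted $L_2$ problem. Our balance inequality makes this idea available for mirror flow, whose metric varies with $\theta$ and can degenerate at large scales.
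\item \textbf{Directional convergence.} Ji and Telgarsky \cite{JT} proved convergence in direction for gradient flow on definable networks, using Kurdyka--\L ojasiewicz inequalities on unbounded sets. See \cite{DJK} for general definable $C^1$ objectives. Our supplement follows the strategy of \cite{JT}, using the bounded inequality of \cite{BDLS}.
\end{itemize}

\section{Preliminaries}

We adopt the setting of \cite{JM}.

\paragraph{Neural network and loss.}
Given a network $f$ with parameters $\theta\in\R^n$ and data $(x_i,y_i)$, $i\in[K]$, with $y_i\in\{\pm1\}$, put
\[
q_i(\theta):=y_if(\theta,x_i),\qquad \qmin:=\min_i q_i,\qquad \cL:=\sum_i e^{-q_i},\qquad u:=\log(1/\cL).
\]
Then $\qmin-\log K\le u\le\qmin$. We write $\cd$ for the Clarke subdifferential.

\begin{assumption}\label{ass:net}
The network and the trajectory $\theta_t$ satisfy the following.
\begin{itemize}[leftmargin=*]
\item (Regularity). Each $q_i$ is locally Lipschitz. Along any locally absolutely continuous curve $z_t$, for a.e.\ $t$, we have $\frac{d}{dt}q_i(z_t)=\langle h,\dot z_t\rangle$ for all $h\in\cd q_i(z_t)$.
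\item (Homogeneity). For some $L>0$, we have $q_i(c\theta)=c^Lq_i(\theta)$ whenever $c>0$.
\item (Separation). At some time $t_0$, we have $\cL(\theta_{t_0})<1$.
\end{itemize}
\end{assumption}

The map $\cd q_i$ is locally bounded and upper semicontinuous, with nonempty compact convex values, and $-\cd\cL\subseteq\sum_ie^{-q_i}\cd q_i$ \cite[Chapter~2]{Clarke}. Moreover,
\begin{equation}\label{eq:euler}
\cd q_i(c\theta)=c^{L-1}\cd q_i(\theta),\qquad \langle\theta,h\rangle=Lq_i(\theta)\quad\text{for }h\in\cd q_i(\theta).
\end{equation}
Both identities hold for gradients by homogeneity, and they pass to limits and convex hulls.

\paragraph{Convex analysis.}
For a convex $C^2$ potential $R$ with conjugate $Q$, write $H:=\nabla^2R(\theta)$, $\langle v,w\rangle_H:=\langle v,Hw\rangle$ and $\|v\|_H^2:=\langle v,v\rangle_H$. The \emph{dual potential} and its gradient are
\[
N(\theta):=Q(\nabla R(\theta))=\langle\theta,\nabla R(\theta)\rangle-R(\theta),\qquad \nabla N(\theta)=H\theta.
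\]
Our next hypothesis is contained in Assumptions~2.3 and~4.4 of \cite{JM}.

\begin{assumption}\label{ass:R}
The potential $R$ is $C^2$ and strictly convex, and $\|\nabla R(\theta)\|_2\to\infty$ as $\|\theta\|_2\to\infty$. For some $\alpha\ge1$, the function $D(\theta):=\alpha N(\theta)-\|\theta\|_H^2$ is nonnegative.
\end{assumption}

Strict convexity gives $N(\theta)>N(0)\ge0$ for $\theta\ne0$. For such $\theta$, define
\[
\rho:=(\alpha N)^{1/\alpha},\qquad \hat\theta:=\theta/\rho,\qquad \gamma:=\qmin(\hat\theta),\qquad \tg:=u/\rho^L.
\]
The last two quantities are the $Q$-margin and the $Q$-soft margin of \cite{JM}.

\paragraph{Mirror flow.}
A mirror flow is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with $\frac{d}{dt}\nabla R(\theta_t)\in-\cd\cL(\theta_t)$ for a.e.\ $t$. Relations between derivatives are always understood almost everywhere. Thus
\begin{equation}\label{eq:flow}
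\frac{d}{dt}\nabla R(\theta)=H\dot\theta=\sum_ie^{-q_i}h_i\qquad\text{for some }h_i\in\cd q_i(\theta).
\end{equation}
Pairing this with $\dot\theta$ and with $\theta$ gives
\begin{equation}\label{eq:basic}
-\dot\cL=\|\dot\theta\|_H^2,\qquad \dot N=L\sum_ie^{-q_i}q_i\ \ge\ L\cL u.
\end{equation}

\section{Balance inequality for mirror flow}

By Eq.~\eqref{eq:basic}, the loss does not increase. For $t\ge t_0$ we therefore have $u>0$ and $\theta\ne0$, and $\dot N$ is continuous and positive. So we may use
\[
\tau:=\log\rho
\]
as the time variable. Along the flow, a prime denotes $d/d\tau$, and $\theta(\tau)$ is the position at time $\tau$. The normalized parameter $\hat\theta=e^{-\tau}\theta$ is at rest exactly when $\theta'=\theta$. This leads us to the energy
\[
E:=\rho^{-\alpha}\big(\|\theta'-\theta\|_H^2+D\big)\ \ge0.
\]

Call $R$ \emph{separable} if $R(\theta)=\sum_jr_j(\theta_j)$. Then $N=\sum_jN_j(\theta_j)$ and $D=\sum_jD_j(\theta_j)$, where
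\[
N_j(v):=vr_j'(v)-r_j(v),\qquad D_j(v):=\alpha N_j(v)-v^2r_j''(v).
\]
Since $\sum_j\inf D_j=\inf D\ge0$, we can move additive constants between the $r_j$, leaving $R$ unchanged, so that every $D_j\ge0$. We always do so. The \emph{share} of coordinate $j$ is $m_j:=N_j(\theta_j)/N(\theta)$.

\begin{lemma}[Balance inequality]\label{lem:balance}
Under Assumptions~\ref{ass:net} and~\ref{ass:R}, after time $t_0$,
\[
(\log\tg)'\ge LE,\qquad\text{and, if $R$ is separable,}\qquad \|m'\|_1\le\alpha\sqrt E.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Complete a square for the first bound, and use Cauchy--Schwarz for the second. See Appendix~\ref{app:balance}.
\end{proof}

\paragraph{Mirror potentials.}
To state a margin problem, we need the horizon function.

\begin{assumption}\label{ass:horizon}
The potential $R$ is separable, and $\phi(\theta):=\lim_{s\to\infty}\rho(s\theta)/s$ exists in $(0,\infty)$ for every $\theta\ne0$. We set $\phi(0):=0$.
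\end{assumption}

It follows that $\phi(\theta)^\alpha=\sum_j\Phi_j(\theta_j)$, where $\Phi_j(v)=c_j^{\pm}|v|^\alpha$ for $\pm v\ge0$, with constants $c_j^\pm>0$. Also, $\hat\theta$ is bounded for $t\ge t_0$. Finally, as $s\to\infty$, uniformly on bounded sets,
\begin{equation}\label{eq:scaling}
\frac{\alpha N_j(sv)}{s^\alpha}\to\Phi_j(v),\qquad\text{and, if $\alpha>1$,}\qquad \frac{\nabla R(s\theta)}{s^{\alpha-1}}\to\frac{\nabla(\phi^\alpha)(\theta)}{\alpha(\alpha-1)}.
\end{equation}
For the smoothened homogeneous potentials of \cite{JM}, these facts can be read off Table~\ref{tab:potentials}. Appendix~\ref{app:scaling} checks them in general.

\begin{table}[ht]
\caption{Potentials satisfying Assumptions~\ref{ass:R} and~\ref{ass:horizon}. In each row, $\phi$ is a multiple of $\|\cdot\|_\alpha$. We take $\lambda\ge0$ in the first row and $\lambda>0$ in the others. In the last row, $r_j(0)=-\lambda^{\alpha/2}/\alpha$.}
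\label{tab:potentials}
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Potential} & $r_j(v)$ & $\alpha N_j(v)$ & $D_j(v)$\\
\hline
Smoothened hom., $\alpha=p\ge2$ & $\frac1p|v|^p+\frac\lambda2v^2$ & $(p-1)|v|^p+\frac{p\lambda}2v^2$ & $(\frac p2-1)\lambda v^2$\\
\hline
Hyperbolic entropy, $\alpha=1$ & $v\operatorname{arcsinh}\frac v{\sqrt\lambda}-\sqrt{v^2+\lambda}$ & $(v^2+\lambda)^{1/2}$ & $\lambda(v^2+\lambda)^{-1/2}$\\
\hline
Intermediate, $1<\alpha<2$ & $r_j''=(v^2+\lambda)^{\alpha/2-1}$ & $(v^2+\lambda)^{\alpha/2}$ & $\lambda(v^2+\lambda)^{\alpha/2-1}$\\
\hline
\end{tabular}
\end{table}

\section{Max-margin characterization by averaging}

\paragraph{Growth of the margin.}
The first half of Lemma~\ref{lem:balance} recovers Theorem~4.5 of \cite{JM}. Here $R$ need not be separable.

\begin{theorem}\label{thm:margin}
Under Assumptions~\ref{ass:net} and~\ref{ass:R}, the soft margin $\tg$ is nondecreasing for $t\ge t_0$. As $t\to\infty$, we have $\cL\to0$, $N\to\infty$ and $0\le\gamma-\tg\le\rho^{-L}\log K\to0$.
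\end{theorem}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

\paragraph{Limit directions.}
The max-margin problem is
\begin{equation}\label{eq:P}
\min_{\theta\in\R^n}\ \tfrac12\phi(\theta)^2\qquad\text{subject to}\qquad q_i(\theta)\ge1\quad\text{for all }i\in[K].
\end{equation}

\begin{definition}[KKT direction]
A feasible $\theta^*$ is a \emph{KKT point} of Eq.~\eqref{eq:P} if there are $\mu_i\ge0$ and $h_i\in\cd q_i(\theta^*)$ with $\sum_i\mu_ih_i\in\cd(\frac12\phi^2)(\theta^*)$ and $\mu_i(q_i(\theta^*)-1)=0$ for all $i$. A vector $\bar\theta$ is a \emph{KKT direction} if $\qmin(\bar\theta)>0$ and $\bar\theta/\qmin(\bar\theta)^{1/L}$ is a KKT point.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:net} hold. Let $R$ be a smoothened homogeneous potential with $p\ge2$ and $\lambda\ge0$, or any other potential satisfying Assumptions~\ref{ass:R} and~\ref{ass:horizon} with $\alpha>1$. Then every limit point of $\theta_t/\|\theta_t\|_2$ as $t\to\infty$ is a KKT direction of Eq.~\eqref{eq:P}.
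\end{theorem}

\begin{proof}[Proof sketch]
The margin is bounded, so $E$ is integrable. Hence the shares, and with them the direction, are nearly constant on $[\tau,\tau+1]$ for large $\tau$. Now integrate Eq.~\eqref{eq:flow} over this interval. Appendix~\ref{app:main} has the complete argument.
\end{proof}

This is Theorem~4.7 of \cite{JM}, in the precise and more general form given to it by their Theorem~G.2. The proof of the latter also uses that $R$ is separable, with identical summands (see their Lemma~G.9). We have removed the condition $\alpha\ge2$ and their Assumption~G.1.

\paragraph{A single limit direction.}
Theorem~4.7 of \cite{JM} is worded in terms of convergence, while Theorem~G.2 and its proof concern limit points. Under Assumption~\ref{ass:net} alone, one cannot ask for more: even gradient flow can fail to converge in direction \cite[Appendix~J]{LL}. For the usual networks, however, the stronger reading is true as well.

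Call the network \emph{definable} if all $q_i$ are definable in one o-minimal structure that contains the exponential function. Linear, ReLU and leaky ReLU networks are semialgebraic, hence definable \cite{Wilkie}.

\begin{theorem}[Smoothened homogeneous]\label{thm:single}
Let Assumption~\ref{ass:net} hold for a definable network, and let $R$ be a smoothened homogeneous potential with $p\ge2$ and $\lambda\ge0$. Then $\theta_t/\|\theta_t\|_2$ converges to a KKT direction.
\end{theorem}

\begin{corollary}[Hyperbolic entropy]\label{cor:hyp}
Let Assumption~\ref{ass:net} hold for a definable network, and let $R$ be the hyperbolic entropy. Then $\theta_t/\|\theta_t\|_1$ converges to a KKT direction for $\phi=\|\cdot\|_1$.
\end{corollary}

\begin{proof}[Proof sketch]
The Kurdyka--\L ojasiewicz inequality improves $\int E<\infty$ to $\int\sqrt E<\infty$. For the corollary, a quadratic reparameterization gives convergence, and we then average over longer intervals. See Appendix~\ref{app:single}.
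\end{proof}

Corollary~4.8 of \cite{JM} states the hyperbolic case without definability. We do not claim that version; see Remark~\ref{rem:support}.

\section{Conclusion and future work}

The max-margin theorem for mirror flow follows from a balance inequality and one integration. The multipliers arise as time averages, and the horizon function enters only through the endpoints of the interval. This also explains the threshold $\alpha>1$: above it, enlarging $\theta$ by a fixed factor changes $\nabla R(\theta)$ at leading order. It would be interesting to find a substitute for the shares when $R$ is not separable, and to carry the argument over to finite step sizes.

\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

\begin{proof}
Since $\alpha N=\rho^\alpha=e^{\alpha\tau}$, we have $\langle\theta,\theta'\rangle_H=N'=\rho^\alpha$. Expanding the square in the definition of $E$ therefore gives $E=\rho^{-\alpha}\|\theta'\|_H^2-1$. By Eq.~\eqref{eq:basic}, $\dot u=\dot\tau^2\|\theta'\|_H^2/\cL$ and $\dot\tau=\dot N/\rho^\alpha\ge L\cL u/\rho^\alpha$. Hence
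\[
(\log\tg)'=\frac{\dot\tau\,\|\theta'\|_H^2}{\cL u}-L\ \ge\ L\big(\rho^{-\alpha}\|\theta'\|_H^2-1\big)=LE.
\]
If $R$ is separable, differentiating $m_j=\alpha e^{-\alpha\tau}N_j(\theta_j)$ gives
\[
m_j'=\alpha\rho^{-\alpha}\big(H_{jj}\theta_j\theta_j'-\alpha N_j\big)=\alpha\rho^{-\alpha}\big(H_{jj}\theta_j(\theta_j'-\theta_j)-D_j\big).
\]
Write $D_j=\sqrt{D_j}\sqrt{D_j}$ and apply Cauchy--Schwarz. As $\|\theta\|_H^2+D=\rho^\alpha$, we get
\[
\|m'\|_1\le\alpha\rho^{-\alpha}\big(\|\theta\|_H^2+D\big)^{1/2}\big(\|\theta'-\theta\|_H^2+D\big)^{1/2}=\alpha\sqrt E.\qedhere
\]
\end{proof}

\section{Verification of the scaling limits}\label{app:scaling}

Let Assumptions~\ref{ass:R} and~\ref{ass:horizon} hold. Taking $\theta$ to be a signed coordinate vector $\pm\mathbf e_j$ shows that $\alpha N_j(v)\sim\Phi_j(v)$ as $|v|\to\infty$, with $c_j^\pm:=\phi(\pm\mathbf e_j)^\alpha$. In particular, $\rho^\alpha\ge c\|\theta\|_\alpha^\alpha-C$ for some $c,C>0$. Since $\rho\ge\rho(\theta_{t_0})>0$ for $t\ge t_0$, it follows that $\hat\theta$ is bounded.

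If $\alpha>1$, integrating $(r_j(v)/v)'=N_j(v)/v^2$ gives, as $|v|\to\infty$,
\[
r_j(v)\sim\frac{\Phi_j(v)}{\alpha(\alpha-1)},\qquad\text{and so}\qquad r_j'(v)=\frac{N_j(v)+r_j(v)}{v}\sim\frac{\Phi_j'(v)}{\alpha(\alpha-1)}.
\]
Now let $g$ be continuous and asymptotic at $\pm\infty$ to a positively $\beta$-homogeneous function $g_\infty$, with $\beta>0$. For each $\varepsilon>0$ we have $|g(v)-g_\infty(v)|\le\varepsilon|v|^\beta+C_\varepsilon$. Thus $g(sv)/s^\beta\to g_\infty(v)$ uniformly on bounded sets. The choices $g=\alpha N_j$ and $g=r_j'$ give $\phi^\alpha=\sum_j\Phi_j$ and Eq.~\eqref{eq:scaling}.

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:balance}. Suppose that $\cL\not\to0$. Then $\cL$ stays in a compact subinterval of $(0,1)$, so $\dot N$ is bounded below by a positive constant by Eq.~\eqref{eq:basic}. Hence $\rho\to\infty$ and $u=\tg\rho^L\to\infty$, a contradiction.

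So $\cL\to0$, which forces $\|\theta\|_2\to\infty$. By the definition of the conjugate,
\[
N(\theta)\ge\|\nabla R(\theta)\|_2-\max_{\|\xi\|_2\le1}R(\xi)\to\infty.
\]
The bound on $\gamma-\tg$ is the inequality $0\le\qmin-u\le\log K$ divided by $\rho^L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let Assumptions~\ref{ass:net}, \ref{ass:R} and~\ref{ass:horizon} hold. By Theorem~\ref{thm:margin}, $\tau\to\infty$ and $0<\tg(\theta_{t_0})\le\tg\le\qmin(\hat\theta)$. Since $\hat\theta$ is bounded, so is $\tg$. Together with Lemma~\ref{lem:balance}, this gives
\begin{equation}\label{eq:finite}
\int^\infty E\,d\tau<\infty,\qquad \qmin(\bar\theta)>0\quad\text{for every limit point $\bar\theta$ of $\hat\theta$}.
\end{equation}

\subsection{Key lemmas}

Both lemmas allow $\alpha=1$. All intervals refer to the time $\tau$.

\begin{lemma}[Slow direction]\label{lem:slow}
Let $I_k$ be closed intervals, possibly unbounded, with left endpoints $a_k\to\infty$. If $\hat\theta(a_k)\to\bar\theta$ and $\int_{I_k}\sqrt E\,d\tau\to0$, then $\hat\theta\to\bar\theta$ uniformly on $I_k$.
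\end{lemma}

\begin{proof}
By Lemma~\ref{lem:balance}, the oscillation of $m_j$ on $I_k$ tends to zero. By Eq.~\eqref{eq:scaling}, $m_j=\Phi_j(\hat\theta_j)+o(1)$. So $\Phi_j(\hat\theta_j)\to\Phi_j(\bar\theta_j)$ uniformly on $I_k$. If $\bar\theta_j=0$, this is the claim for coordinate $j$. Otherwise $\hat\theta_j$ does not vanish on $I_k$ for large $k$, so it keeps the sign of $\bar\theta_j$. On that half-line, $\Phi_j$ has a continuous inverse.
\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
Let $a_k<b_k$ with $a_k\to\infty$, and let $\hat\theta\to\bar\theta$ uniformly on $[a_k,b_k]$. Put
\[
\Delta_k:=\nabla R(\theta(b_k))-\nabla R(\theta(a_k)).
\]
If $c_k\Delta_k\to v\in\cd\phi(\bar\theta)$ for some numbers $c_k>0$, then $\bar\theta$ is a KKT direction.
\end{lemma}

\begin{proof}
Let $A:=\{i:q_i(\bar\theta)=\qmin(\bar\theta)\}$, and let $G$ be the convex hull of $\bigcup_{i\in A}\cd q_i(\bar\theta)$. This set is compact. It does not contain $0$, because each $g\in G$ has $\langle\bar\theta,g\rangle=L\qmin(\bar\theta)>0$ by Eqs.~\eqref{eq:euler} and~\eqref{eq:finite}.

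The weights $\pi_i:=e^{-q_i(\theta)}/\cL$ sum to one, and Eqs.~\eqref{eq:euler} and~\eqref{eq:flow} give
\[
\frac{d}{dt}\nabla R(\theta)=\cL\rho^{L-1}g_t,\qquad g_t\in\sum_i\pi_i\,\cd q_i(\hat\theta).
\]
For $i\notin A$, we have $\pi_i\le\exp\big(-\rho^L(q_i(\hat\theta)-\qmin(\hat\theta))\big)\to0$ uniformly on $[a_k,b_k]$. The maps $\cd q_i$ are locally bounded and upper semicontinuous. So on the $k$th interval $g_t$ lies within distance $\varepsilon_k$ of $G$, where $\varepsilon_k\to0$.

The closed $\varepsilon_k$-neighborhood of $G$ is convex, so it contains any weighted average of these $g_t$. Integrating over the interval, we obtain
\[
\Delta_k=\omega_k\bar g_k,\qquad \omega_k:=\int\cL\rho^{L-1}\,dt>0,\qquad \operatorname{dist}(\bar g_k,G)\le\varepsilon_k.
\]
Along a subsequence, $\bar g_k\to g\in G$. Since $g\ne0$, the limit $v$ of $c_k\omega_k\bar g_k$ is a nonnegative multiple of $g$. Each $\cd q_i(\bar\theta)$ is convex, so
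\[
v=\sum_{i\in A}\mu_ih_i\qquad\text{with }\mu_i\ge0,\quad h_i\in\cd q_i(\bar\theta).
\]
The point $\theta^*:=\bar\theta/\qmin(\bar\theta)^{1/L}$ is feasible, and its active constraints are those in $A$. By homogeneity, $\cd q_i(\theta^*)$ and $\cd(\frac12\phi^2)(\theta^*)$ are positive multiples of $\cd q_i(\bar\theta)$ and $\cd\phi(\bar\theta)$. Rescaling the $\mu_i$ and setting $\mu_i=0$ for $i\notin A$ gives the KKT conditions at $\theta^*$.
\end{proof}

\subsection{KKT conditions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a limit point of $\theta/\|\theta\|_2$, attained along times $a_k\to\infty$. After passing to a subsequence, $\hat\theta(a_k)\to\bar\theta$. By Eq.~\eqref{eq:finite}, $\bar\theta\ne0$, so $\bar\theta$ is a positive multiple of the given point. Moreover,
\[
\int_{a_k}^{a_k+1}\sqrt E\,d\tau\le\Big(\int_{a_k}^\infty E\,d\tau\Big)^{1/2}\to0.
\]
By Lemma~\ref{lem:slow}, $\hat\theta\to\bar\theta$ uniformly on $[a_k,a_k+1]$. With $s_k:=e^{a_k}$, this gives $\theta(a_k)/s_k\to\bar\theta$ and $\theta(a_k+1)/s_k\to e\bar\theta$. Eq.~\eqref{eq:scaling} now yields
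\[
\frac{\nabla R(\theta(a_k+1))-\nabla R(\theta(a_k))}{s_k^{\alpha-1}}\ \longrightarrow\ \frac{e^{\alpha-1}-1}{\alpha(\alpha-1)}\,\nabla(\phi^\alpha)(\bar\theta).
\]
The limit is a positive multiple of $\nabla\phi(\bar\theta)$, so $\bar\theta$ is a KKT direction by Lemma~\ref{lem:average}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:single} and Corollary~\ref{cor:hyp}}\label{app:single}

This supplement uses two further standard results.
\begin{itemize}[leftmargin=*]
\item (Exact chain rule \cite[Theorem~2.3.10]{Clarke}). Let $g$ be locally Lipschitz, and let $\Theta$ be $C^1$ with surjective Jacobian $J$ at $w$. Then $\cd(g\circ\Theta)(w)=J^\top\cd g(\Theta(w))$.
\item (Kurdyka--\L ojasiewicz inequality \cite[Theorem~11]{BDLS}). Let $F$ be a bounded, locally Lipschitz, definable function on a bounded open set. There are $\nu>0$ and a continuous increasing $\psi:[0,\nu)\to[0,\infty)$, of class $C^1$ on $(0,\nu)$, such that $\psi'(F(w))\|\zeta\|_2\ge1$ whenever $0<F(w)<\nu$ and $\zeta\in\cd F(w)$.
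\end{itemize}
The second result is stated in \cite{BDLS} for lower semicontinuous functions on the whole space. To obtain the form above, extend $F$ by $+\infty$ and take the lower semicontinuous envelope.

\subsection{Smoothened homogeneous potentials}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
It suffices to show that $\int^\infty\sqrt E\,d\tau<\infty$. Then Lemma~\ref{lem:slow} with $I_k=[a_k,\infty)$ shows that $\hat\theta$ converges, and Theorem~\ref{thm:main} identifies the limit. Along the flow, $\Gamma:=\log\tg$ increases to a finite limit $\Gamma_\infty$. If it reaches this value, then $E=0$ from that time on. So assume that $\Gamma<\Gamma_\infty$ throughout.

Put $\kappa:=\dot N/(L\cL u)$. Since $q_i-u=\log(1/\pi_i)$, Eq.~\eqref{eq:basic} gives
\[
0\le\kappa-1=\frac1u\sum_i\pi_i\log\frac1{\pi_i}\le\frac{\log K}{u}=O(\rho^{-L}).
\]
By Table~\ref{tab:potentials}, $D/\rho^p$ vanishes if $p=2$ and is $O(\rho^{2-p})$ if $p>2$. Choose $\delta>0$ such that $\varepsilon:=\rho^{-\delta}$ satisfies $\kappa-1+D/\rho^p=O(\varepsilon^2)$.

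As $H\dot\theta\in-\cd\cL(\theta)$, the set $\cd\Gamma(\theta)$ contains
\[
\xi:=\frac{H\dot\theta}{\cL u}-\frac{LH\theta}{\rho^p}=L\rho^{-p}H\big(\kappa(\theta'-\theta)+(\kappa-1)\theta\big).
\]
We have $\langle\theta,\theta'\rangle_H=\rho^p$, $\|\theta\|_H^2=\rho^p-D$ and $\|H\|_{\mathrm{op}}=O(\rho^{p-2})$. Therefore
\begin{equation}\label{eq:xi}
\langle\xi,\theta\rangle=L(\kappa-1+D/\rho^p)=O(\varepsilon^2),\qquad \rho\|\xi\|_2=O(\sqrt E+\varepsilon).
\end{equation}

Fix $M>\sup\|\hat\theta\|_2$. Consider $F(w,\eta):=\Gamma_\infty-\Gamma(\eta^{-1/\delta}w)$ on the bounded open set where
\[
0<\|w\|_2<M,\qquad 0<\eta<1,\qquad e^{\Gamma_\infty-1}<\tg(\eta^{-1/\delta}w)<e^{\Gamma_\infty+1}.
\]
This function is bounded, locally Lipschitz and definable. For large $\tau$, the point $(\hat\theta,\varepsilon)$ lies in its domain, and $F(\hat\theta,\varepsilon)=\Gamma_\infty-\Gamma\to0$. By the exact chain rule,
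\[
\Big(-\rho\xi,\ \frac{\langle\xi,\theta\rangle}{\delta\varepsilon}\Big)\in\cd F(\hat\theta,\varepsilon),
\]
and this vector has norm $O(\sqrt E+\varepsilon)$ by Eq.~\eqref{eq:xi}. The Kurdyka--\L ojasiewicz inequality and Lemma~\ref{lem:balance} give, for some $c>0$ and large $\tau$,
\[
-\frac{d}{d\tau}\psi(\Gamma_\infty-\Gamma)\ \ge\ \frac{cE}{\sqrt E+\varepsilon}\ \ge\ c\big(\sqrt E-\varepsilon\big).
\]
Since $\psi\ge0$ and $\varepsilon=e^{-\delta\tau}$ is integrable, $\sqrt E$ is integrable.
\end{proof}

\subsection{Hyperbolic entropy}

\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
As in \cite{JM}, we use the quadratic reparameterization from \cite{Wood,LWLA}. With all operations taken coordinatewise, put
\[
z:=\nabla R(\theta)=\operatorname{arcsinh}(\theta/\sqrt\lambda),\qquad w_\pm:=(\lambda/4)^{1/4}e^{\pm z/2},\qquad w:=(w_+,w_-).
\]
Then $\theta=\Theta(w):=w_+^2-w_-^2$ and $\rho=\|w\|_2^2$. The Jacobian $J$ of $\Theta$ is surjective along the trajectory, because $w_\pm>0$. So
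\[
4\dot w=J^\top\dot z\in-\cd(\cL\circ\Theta)(w).
\]
The functions $q_i\circ\Theta$ are definable, locally Lipschitz and $2L$-homogeneous. They inherit the chain rule of Assumption~\ref{ass:net}, since $\cd(q_i\circ\Theta)\subseteq J^\top\cd q_i$ everywhere. Thus $w$ is a mirror flow for the potential $2\|w\|_2^2$, which is smoothened homogeneous with $p=2$. By Theorem~\ref{thm:single}, $w/\|w\|_2$ converges. Hence $\hat\theta=\Theta(w/\|w\|_2)$ converges to some $\bar\theta$, which is nonzero by Eq.~\eqref{eq:finite}.

Now $z_j=\operatorname{arcsinh}(e^\tau\hat\theta_j/\sqrt\lambda)$. So $|z_j|\le\tau+O(1)$ for all $j$, and $z_j=\tau\operatorname{sign}(\bar\theta_j)+O(1)$ when $\bar\theta_j\ne0$. A subsequence of $(z(k^2)-z(k))/k^2$ therefore converges to an element of $\cd\|\cdot\|_1(\bar\theta)$. Apply Lemma~\ref{lem:average} to the corresponding intervals $[k,k^2]$.
\end{proof}

\begin{remark}\label{rem:support}
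The last step cannot be replaced by the KKT conditions in the variables $w$. If $\bar\theta_j=0$, both corresponding coordinates of $\lim w/\|w\|_2$ vanish, and their stationarity equations read $0=0$. The $L_1$ problem requires an inequality in that coordinate. We obtain it from the long intervals $[k,k^2]$, and this is where convergence in direction is used.
\end{remark}

\end{document}
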